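# Multi-Product Pricing under Curvature-Bounded Random Utility: Minimax Exponents Beyond the $n^{-4/(d+4)}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods evaluate a deterministic pricing policy for $d$ products with mean-squared error $n^{-4/(d+4)}$. That guarantee is empty once $d$ exceeds $\log n$. We determine what is possible when consumers have unit demand and quasi-linear utility. Their valuations are an arbitrary random vector plus independent exponential taste shocks. This amounts to a bound on demand curvature within consumer types, and it holds in every mixed logit model with bounded positive price coefficients. Prices lie in a fixed interval and are logged independently across products given covariates, with known densities bounded below.

Let $k_\star=\log n/\log(2+d/\log n)$. For all $n$ and $d$, the minimax root-mean-squared error is at most $Ce^{-ck_\star}$. The order of this exponent cannot in general be improved, even for mixed logit. When $\log n\ll d\le n^{o(1)}$, the error is exactly $\rho^{(1+o(1))k_\star}$. Here $\rho<1$ is the largest value of an explicit one-product distance between logging and target, provided a non-vanishing share of product–customer pairs approach it.

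In the same regime, if the lowest price is at least twice the mean shock, the minimax regret of learning a price vector from the best non-adaptive experiment is $\rho_*^{(1+o(1))k_\star}$ for an explicit $\rho_*$. Independent randomization attains this exponent. Adaptive experiments can reduce the base by at most the factor $1+\rho_*^2$.

## 1 Introduction

A retailer who changes many prices at once must account for substitution among all of its products. Viewed as a causal problem, this is policy evaluation with a $d$-dimensional continuous treatment. Kernel methods localize around the target treatment [Kennedy et al., 2017, Kallus and Zhou, 2018, Colangelo and Lee, 2020]. With $d$ prices, the share of observations that are close to the target in every coordinate is exponentially small.

Namkoong, Scheinfeld, Xu and Zheng (henceforth NSXZ) ask whether the resulting rates are intrinsic, and propose demand curvature as the source of improvement. For a fixed, small number of products they obtain mean-squared error $n^{-4/(d+4)}r_n^{2d/(d+4)}$, where $r_n$ is the curvature error of the nuisance fits. This leaves open whether revenue can be evaluated nonparametrically for a large catalog when no accurate fit is available. This paper answers that question for random-utility demand and finds the exact exponent.

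The key observation is that a consumer who buys one product compares its surplus with a *maximum* of other surpluses. As a result, expected demand stays bounded, uniformly in $d$, when the distribution of each competing price is replaced by a suitable *complex* measure. Revenue is therefore a bounded analytic function along a path from the logging policy to the target. Its Taylor coefficient of order $k$ involves at most $k$ competing prices at a time. Truncating at order $k$ gives variance roughly $d^k/n$ and bias geometrically small in $k$. The order that a sample can afford is

$$k_\star=\frac{\log n}{\log(2+d/\log n)}.$$

The first contribution is an estimator with root-mean-squared error (RMSE) at most $Cn^{-c/\log(2+d/\log n)}$ for all $n$ and $d$. It requires the curvature bound of Assumption 2.1 and the independent logging of Assumption 2.2. It requires no sparsity, no bound on the number of consumer types, and no consistent outcome model. It is consistent whenever $d=n^{o(1)}$. A lower bound shows that this range cannot be enlarged, even for mixed logit demand.

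The second contribution is the exact exponent. For $\log n\ll d\le n^{o(1)}$, the minimax RMSE is $\rho^{(1+o(1))k_\star}$. The base $\rho$ is computed from one product at a time by formula (2.2). It is the largest such value, and we require that a non-vanishing share of product–customer pairs approach it. The joint likelihood ratio between target and logging plays no role.

The third contribution concerns learning a price vector. In the same regime, and when the lowest price is at least twice the mean taste shock, we find the exact regret exponent over all non-adaptive experiments, including arbitrarily correlated ones. Independent randomization near two price levels is optimal. Adaptive experiments face the same order of exponent, and we bound their advantage explicitly.

**Organization.** Section 2 gives the model. Section 3 constructs the estimator. Section 4 states the results on evaluation and compares them with earlier work. Section 5 treats learning and experimental design, and Section 6 concludes. Appendix A contains the proofs.

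## 2 Preliminaries

### 2.1 Problem setting

Prices lie in $I=[\underline a,\bar a]\subset(0,\infty)$, and $B=\bar a-\underline a>0$. A customer has covariates $X$ and unobserved valuations $U\in[-\infty,\infty)^d$. At prices $a\in I^d$, she buys the product with the largest surplus $U_j-a_j$ if that surplus is positive, and nothing otherwise. We observe $n\ge3$ i.i.d. copies of $(X,A,J)$, where $A$ is the price vector and $J\in\{0,\dots,d\}$ is the choice.

**Assumption 2.1 (Demand).** $U=T+\xi$, where $T$ has an arbitrary law given $X$. The shocks $\xi_1,\dots,\xi_d$ are i.i.d. exponential with a known rate $\alpha$ and are independent of $(T,X)$.

**Assumption 2.2 (Logging).** Given $X$, the $d$ prices are independent of each other and of $U$. Their conditional laws $F_j(\cdot\mid x)$ have densities $f_j(\cdot\mid x)\ge c_0>0$ on $I$.

Let $q_j(a,x)$ be the probability of buying product $j$, and let $\mathcal Q$ be the class of demand systems allowed by Assumption 2.1. The value of a policy $\theta:\mathcal X\to I^d$ is

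$$V(\theta)=\mathbb E\,[m(\theta(X),X)],\qquad m(a,x)=\sum_{j=1}^d a_jq_j(a,x).$$

The minimax RMSE over a class $\mathcal Q'\subseteq\mathcal Q$ is

$$\mathcal R_n(\mathcal Q')=\inf_{\hat V}\sup_{q\in\mathcal Q'}\big\{\mathbb E(\hat V-V(\theta))^2\big\}^{1/2}.$$

In this definition the estimator may use the logging densities and the law of $X$.

### 2.2 Pricing examples and demand curvature

The exponential law in Assumption 2.1 is only a normal form for a curvature bound.

**Example 2.3 (Bounded curvature).** Suppose that, given $X$ and a latent type of any dimension, the valuations are independent with unknown densities $g_j$. Suppose also that each $e^{\alpha u}g_j(u)$ is nondecreasing. For the stand-alone demand curve $D_j(p)=\int_p^\infty g_j$, this condition reads

$$D_j''\le\alpha|D_j'|.$$

Integrability forces $e^{\alpha u}g_j(u)\to0$ as $u\to-\infty$. Hence convolving the positive measure $\alpha^{-1}e^{-\alpha t}\,d\{e^{\alpha t}g_j(t)\}$ with the exponential density returns $g_j$. That measure is therefore a probability law, and demand belongs to $\mathcal Q$.

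**Example 2.4 (Mixed logit).** Let

$$q_j(a,x)=\mathbb E\left[\frac{e^{v_j-\alpha' a_j}}{1+\sum_l e^{v_l-\alpha' a_l}}\,\middle|\,X=x\right],$$

where $(v,\alpha')\in[-\infty,\infty)^d\times(0,\alpha]$ has any conditional law [McFadden and Train, 2000]. Include the Gumbel shock of the outside option in the type. Each finite valuation then has a density whose logarithmic derivative is at least $-\alpha'$, so Example 2.3 applies. We call this class $\mathcal Q_{\rm logit}\subset\mathcal Q$.

### 2.3 A one-product measure of overlap

Write $s(u)=e^{-\alpha\max(u,0)}$. For a complex measure $\nu$ on $I$, define its *rejection profile*

$$\nu[t]=\int\{1-s(a-t)\}\,\nu(da).\tag{2.1}$$

If $\nu$ is a price distribution, $\nu[t]$ is the probability that the price exceeds the valuation $t+\xi_j$. For $t\in I$ it then lies in $[0,\bar\gamma]$, where

$$\bar\gamma=1-e^{-\alpha B}<1.$$

For a logging law $F$ and a target price $\vartheta$, put $\phi(t)=F[t]$ and $\gamma(t)=\delta_\vartheta[t]$, and define

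$$\beta(t)=\frac{\gamma(t)-\phi(t)}{1-\gamma(t)\phi(t)},\qquad \rho(F,\vartheta)=\max_{t\in I}|\beta(t)|\le\bar\gamma.\tag{2.2}$$

This is the largest pseudo-hyperbolic distance between the two profiles. The profiles are $\alpha$-Lipschitz, so $\rho$ is jointly continuous when $F$ carries the weak topology.

For example, uniform logging and the target $\underline a$ give $\rho=1-\bar\gamma/(\alpha B)$. This is about $0.25$ when $\alpha B=0.6$.

## 3 The Truncated Expansion Estimator

Let $\hat q\in\mathcal Q$ be a pilot demand system; $\hat q\equiv0$ is allowed. Let $\hat F_j$ be working logging laws on $I$ with densities $\hat f_j\ge c_0$. Both come from an auxiliary sample and are treated as fixed.

### 3.1 Estimator and basic comparison

Fix an order $k\ge1$ and an integer $M\ge2$. The first two steps are carried out separately for each $j$ and $x$, which we suppress.

**Path.** Compute $\phi$ and $\beta$ from $(\hat F,\theta)$. For complex $z$, set

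$$\psi^z(t)=\frac{\phi(t)+z\beta(t)}{1+z\phi(t)\beta(t)}.$$

Let $\nu^z$ be the complex measure of total mass one on $I$ with

$$\nu^z((t,\bar a])=\psi^z(t)-\alpha^{-1}\partial_t^+\psi^z(t),\qquad \underline a\le t<\bar a.\tag{3.1}$$

Lemma A.1 shows that $\nu^z$ has profile $\psi^z$, that $\nu^0=\hat F$, and that $\nu^1=\delta_\theta$.

**Smoothing.** Divide $I$ into equal cells of length $h_\ell=BM^{-\ell-1}$. Let $\Pi_\ell$ spread the mass of each cell uniformly over that cell, and put $\Pi_{-1}=0$. Define

$$\tilde\nu^z=\hat F+\sum_{\ell=0}^k z^\ell(\Pi_\ell-\Pi_{\ell-1})(\nu^z-\hat F),\qquad w^z=\frac{d\tilde\nu^z}{d\hat F},\qquad \omega=\frac{d\,\Pi_k\delta_\theta}{d\hat F}.\tag{3.2}$$

Finer bandwidths thus enter only at higher orders in $z$.

**Truncation.** Let $\mathsf S_kG$ be the sum of the Taylor coefficients of $G$ at $z=0$ of orders $0,\dots,k$. The weight for product $j$ is

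$$W_j(a,x)=\omega_j(a_j,x)\;\mathsf S_k\prod_{l\ne j}w_l^z(a_l,x).$$

The estimator is

$$\hat V_k(\theta)=\frac1n\sum_{i=1}^n\sum_{j=1}^d\theta_j(X_i)\Big[\hat q_j(\theta(X_i),X_i)+W_j(A_i,X_i)\big\{\mathbf 1(J_i=j)-\hat q_j(A_i,X_i)\big\}\Big].\tag{3.3}$$

As in NSXZ, the residual is taken at the realized prices, so (3.3) is unbiased when $\hat q=q$. Under uniform logging, replacing $\mathsf S_k$ by evaluation at $z=1$ would make $W_j$ an ordinary product-kernel weight. The truncation is what removes the exponential variance. Given the one-dimensional quantities, multiplying truncated power series yields all $d$ weights in $O(dk^2)$ operations per observation.

### 3.2 A dimension-free bound and derivation

The following result justifies the truncation.

**Theorem 3.1 (Demand under complex price distributions).** *Let $q\in\mathcal Q$ and $\varepsilon\in(0,1]$. Let $\pi_1,\dots,\pi_d$ be positive measures on $I$ of mass at most $2$. Let $\nu_1,\dots,\nu_d$ be complex measures on $I$ with*

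$$|\nu_l(I)-1|\le\frac{\varepsilon}{4d},\qquad \max_{t\in I}|\nu_l[t]|\le1-\varepsilon.$$

*Then, for every $x$,*

$$\sum_{j=1}^d\Big|\int q_j(a,x)\,\pi_j(da_j)\prod_{l\ne j}\nu_l(da_l)\Big|\le\frac{8(\alpha B+e)}{\varepsilon}.$$

For a general bounded response, the left side could grow exponentially in $d$. Here it is enough that each profile stay inside the unit disc. The Möbius path $\psi^z$ does so for all $|z|<1/\rho$, so the Taylor coefficients of revenue decay essentially like $\rho^k$. The lower bound in Theorem 4.3 shows that no other method improves this base.

## 4 Theoretical Properties

Assumptions 2.1 and 2.2 hold throughout this section. The parameters $\alpha$, $I$ and $c_0$ are fixed. Constants may depend on them, but never on $n$, $d$ or $k$.

### 4.1 Finite-sample bias and variance

Let $\eta=\sup_{j,a,x}|f_j(a\mid x)/\hat f_j(a\mid x)-1|$.

**Theorem 4.1 (Bias and variance).** *Fix $0<\bar\rho<r<1$ and a sufficiently large $M=M(\alpha,I,\bar\rho,r)$. There are $c,C>0$ with the following property. If $\rho(\hat F_j(\cdot\mid x),\theta_j(x))\le\bar\rho$ for all $j,x$, and $\eta\le cr^k/d$, then*

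$$\big|\mathbb E\hat V_k(\theta)-V(\theta)\big|\le Cr^k,\qquad \operatorname{Var}\hat V_k(\theta)\le\frac{\{C(1+d/k)\}^k}{n}.$$

The choice $\bar\rho=\bar\gamma$ is valid for every policy. With known logging densities, $\eta=0$.

### 4.2 Breaking the $n^{-4/(d+4)}$ barrier

**Theorem 4.2 (Any number of products).** *For all $n\ge3$, all $d\ge1$ and every policy,*

$$\mathcal R_n(\mathcal Q)\le Ce^{-ck_\star}=Cn^{-c/\log(2+d/\log n)}.$$

*If $F_j(\cdot\mid x)=F$ and $\theta_j(x)=\vartheta$ for all $j,x$, then also*

$$\mathcal R_n(\mathcal Q_{\rm logit})\ge c'e^{-C'k_\star},$$

*where $c',C'>0$ may depend on $(F,\vartheta)$. For a fixed pair $(F,\vartheta)$, uniformly consistent evaluation over either class is therefore possible if and only if $\log d=o(\log n)$.*

### 4.3 The exact exponent

We call

$$d/\log n\to\infty,\qquad \log d=o(\log n)\tag{4.1}$$

the *many-product regime*. In it, $k_\star\to\infty$ and $k_\star=o(\log n)$. Write $\rho_j(x)=\rho(F_j(\cdot\mid x),\theta_j(x))$.

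**Theorem 4.3 (Exact minimax exponent).** *Consider a sequence of problems satisfying (4.1), and fix $\rho\in(0,1)$. Suppose that $\rho_j(x)\le\rho$ for all $j,x$, and that*

$$\liminf_{n\to\infty}\frac1d\sum_{j=1}^d\mathbb P\{\rho_j(X)>r\}>0\qquad\text{for every }r<\rho.$$

*Then*

$$\mathcal R_n(\mathcal Q)=\rho^{(1+o(1))k_\star}.$$

Theorem 4.3 is the main result. Its hypotheses hold when all products share one logging law and one target price, and they also allow personalized policies. Roughly speaking, multiplying the sample size by $d/\log n$ multiplies the best achievable error by $\rho$.

The upper bound survives estimation of the propensities. In regime (4.1), $r^k/d=n^{-o(1)}$ for $k\le k_\star$. Any polynomially small $\eta$ therefore meets the condition of Theorem 4.1, and it changes $\rho$ by $o(1)$.

Below the threshold $d\asymp\log n$, a classical sparse-grid argument shows that extra products do not change the exponent.

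**Proposition 4.4 (Few products).** *Suppose $d=o(\log n)$, the logging densities are uniformly bounded above, and all target prices stay a fixed distance from the endpoints of $I$. Then $\mathcal R_n(\mathcal Q)=n^{-1/3+o(1)}$.*

### 4.4 Comparison with existing results

| Result | Structure used | Number of prices | RMSE |
|---|---|---|---|
| Kernel estimators | two derivatives | fixed | $n^{-2/(d+4)}$ |
| NSXZ | curvature error $r_n$ | fixed | $n^{-2/(d+4)}r_n^{d/(d+4)}$ |
| Proposition 4.4 | Assumptions 2.1–2.2 | $o(\log n)$ | $n^{-1/3+o(1)}$ |
| Theorem 4.2 | Assumptions 2.1–2.2 | any | $\le Ce^{-ck_\star}$ |
| Theorem 4.3 | Assumptions 2.1–2.2 | regime (4.1) | $\rho^{(1+o(1))k_\star}$ |

The first rate is minimax over Hölder classes; see Chen and Gao [2025] for general submanifold integrals. Additional structure is therefore necessary. Our class is not nested with the Hölder class: it imposes utility maximization but allows kinks.

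The closest estimators use low-order interaction weights, for slates [Swaminathan et al., 2017] and for network interference [Cortez-Rodriguez et al., 2023]. Those papers assume that higher-order interactions vanish. Loomba and Eckles [2026] study degree truncation for off-policy estimation in networks and bound its bias in terms of the omitted spectral mass. Here the treatments are continuous, the target is deterministic, and the decay of the omitted terms is derived from the demand model.

In demand analysis, Fox et al. [2012] identify mixed logit models from derivatives of choice probabilities, and Compiani [2022] estimates multi-product demand nonparametrically. Multi-product pricing guarantees that are polynomial in the dimension are available for parametric logit models [Javanmard et al., 2019, Zhang et al., 2026]. We know of no earlier minimax exponent for nonparametric price counterfactuals with a growing number of products.

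Several ideas in the proofs are borrowed.

- Truncating a Taylor series along a complex path is the interpolation method of Barvinok [2016].
- Bounded analytic functions yield minimax lower bounds in Polyanskiy et al. [2017].
- Trading interaction order against resolution is due to Smolyak [1963].
- Our hard instances use low-order indistinguishability [Bogdanov et al., 2016]. Related lower bounds for random-utility models observed on small slates appear in Chierichetti et al. [2024].

## 5 From Policy Evaluation to Policy Learning

### 5.1 Finite policy classes

Let $\Theta$ be finite. Split the sample into $\lceil8\log(n|\Theta|)\rceil$ groups of equal size, discarding any remainder. Compute (3.3) in each group, and let $\hat\theta$ maximize the median of these estimates. If there are more groups than observations, choose any policy.

**Theorem 5.1 (Regret bound).** *If the conditions of Theorem 4.1 hold for every $\theta\in\Theta$, then*

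$$\max_{\theta\in\Theta}V(\theta)-\mathbb EV(\hat\theta)\le Cr^k+C\sqrt{\frac{\{C(1+d/k)\}^k\log(n|\Theta|)}{n}}.$$

### 5.2 Optimal price experiments

Now drop the covariates and Assumption 2.2. A seller shows price vectors $A_1,\dots,A_n\in I^d$ to $n$ independent customers and then selects $\hat a\in I^d$. Her regret is $\max_{a\in I^d}m(a)-\mathbb E\,m(\hat a)$.

An experiment is *static* if all prices are drawn in advance, from any joint law. It is *adaptive* if prices may depend on earlier observations. Let $\mathrm{Reg}^{\rm st}_n$ and $\mathrm{Reg}^{\rm ad}_n$ be the minimax regrets over $\mathcal Q$, where the seller optimizes both the experiment and the selection. Define

$$\rho_*=\frac{\bar\gamma}{1+\sqrt{1-\bar\gamma^2}},\qquad F_*=\Big(1-\frac{\rho_*}{\bar\gamma}\Big)\delta_{\underline a}+\frac{\rho_*}{\bar\gamma}\,\delta_{\bar a}.$$

**Theorem 5.2 (Optimal experiments).** *Suppose $\alpha\underline a\ge2$ and (4.1) holds. Then*

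$$\mathrm{Reg}^{\rm st}_n=\rho_*^{(1+o(1))k_\star}.$$

*The exponent is attained by drawing all prices independently from densities that approach $F_*$. Moreover,*

$$\Big(\frac{\rho_*}{1+\rho_*^2}\Big)^{(1+o(1))k_\star}\le\mathrm{Reg}^{\rm ad}_n\le\rho_*^{(1+o(1))k_\star}.$$

The condition $\alpha\underline a\ge2$ is used only in the lower bounds, where it lets either end of the price range be optimal.

Correlating prices across products or customers does not improve the static exponent. For $\alpha B=0.6$ the two bases are $0.238$ and $0.226$, so adaptivity can improve the exponent by less than 4 percent.

## 6 Conclusion and Future Directions

Under curvature-bounded random utility and independent logging, the dimension $d$ in the kernel exponent is replaced, up to constants, by $\log(2+d/\log n)$. With many products, a one-dimensional hyperbolic distance determines both the exact evaluation exponent and the best static experiment.

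We have not determined the exact constant when $d\asymp\log n$, for adaptive experiments, or for the subclass $\mathcal Q_{\rm logit}$. The model also excludes complementary goods and income effects.

## A Appendix

### A.1 Notation dictionary

- $\nu[t]$ is the profile (2.1), and $\|\nu\|$ is the total variation norm.
- $L_n=\log(2+d/\log n)$, so that $k_\star=\log n/L_n$.
- $\|P\|_1$ is the sum of the absolute values of the coefficients of a polynomial $P$.
- $c$ and $C$ are positive constants that may change from line to line.

We use Le Cam's two-point bound [Tsybakov, 2009, Theorem 2.2]. If two laws of the sample have Kullback–Leibler (KL) divergence at most $C$ and their values differ by $\Delta$, then the minimax RMSE is at least $c\Delta$. We bound KL divergences by $\chi^2$ divergences.

### A.2 Proofs

#### A.2.1 The dimension-free bound

*Proof of Theorem 3.1.* First suppose that every $\pi_j$ and every $\nu_l$ has mass one. We claim that

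$$|\nu_l[t]|\le1-\varepsilon\,s(\underline a-t)\qquad\text{for all }t\in[-\infty,\infty).\tag{A.1}$$

For $t\in I$ this is the hypothesis. For $t>\bar a$ the profile is zero. For $t<\underline a$, the identity $s(a-t)=s(\underline a-t)s(a-\underline a)$ gives

$$\nu_l[t]=1-s(\underline a-t)+s(\underline a-t)\,\nu_l[\underline a],$$

which implies (A.1).

It suffices to prove the bound conditionally on $T$. We may assume that $t^*=\max_lT_l$ is finite, since otherwise demand is zero. Let $p_\xi\le\alpha s$ be the exponential density. Integrating over the winning surplus $u$ shows that the $j$th integral equals

$$\int_0^\infty\Big\{\int p_\xi(a_j+u-T_j)\,\pi_j(da_j)\Big\}\prod_{l\ne j}\nu_l[T_l-u]\,du.$$

Put $\lambda_l(u)=s(\underline a+u-T_l)\le1$ and $\Lambda=\sum_l\lambda_l$. The term in braces is at most $\alpha\lambda_j$. By (A.1), the product has modulus at most $e^{1-\varepsilon\Lambda}$. The moduli of the integrands therefore sum to at most $\alpha\Lambda e^{1-\varepsilon\Lambda}$. There are three ranges of $u$.

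1. For $u<t^*-\bar a$, every integrand vanishes. If $T_j=t^*$ the density is zero, and otherwise one of the profiles is zero.
2. The interval $[t^*-\bar a,t^*-\underline a]$ contributes at most $\alpha B/\varepsilon$, because $\Lambda e^{1-\varepsilon\Lambda}\le1/\varepsilon$.
3. For $u>t^*-\underline a$ we have $\Lambda'=-\alpha\Lambda$. This range contributes at most $\int_0^\infty e^{1-\varepsilon\Lambda}\,d\Lambda=e/\varepsilon$.

The sum is thus at most $(\alpha B+e)/\varepsilon$.

In general, divide each measure by its mass. The profiles are then bounded by $(1-\varepsilon)/(1-\varepsilon/4)\le1-\varepsilon/2$. Undoing the normalization costs a factor of at most $2(1+\varepsilon/(4d))^d\le4$. ∎

#### A.2.2 Analysis of bias

**Lemma A.1.** *Suppose $\rho(\hat F,\theta)\le\bar\rho<r<1$. For $|z|\le1/r$, formula (3.1) defines a complex measure with profile $\psi^z$ on $I$. It satisfies $\nu^0=\hat F$, $\nu^1=\delta_\theta$, and*

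$$\|\nu^z-\hat F\|\le C|z|,\qquad \max_{t\in I}|\nu^z[t]|\le1-4c_1,$$

*where $C$ and $c_1>0$ depend only on $(\alpha,I,\bar\rho,r)$. The mass of each interval is holomorphic in $z$ on a neighborhood of this disc.*

*Proof.* For any complex measure $\nu$, differentiating (2.1) shows that $y(t)=\nu[t]$ is the unique Lipschitz solution of

$$y-\alpha^{-1}\partial_t^+y=\nu((t,\bar a]),\qquad y(\bar a)=0.\tag{A.2}$$

In particular, $\phi$ and $\gamma$ are Lipschitz and their derivatives have bounded variation, with bounds depending only on $\alpha$. This property is preserved, with uniform bounds, by sums, products, and quotients whose denominators stay away from zero. Now

$$\psi^z-\phi=z\,\frac{\beta(1-\phi^2)}{1+z\phi\beta},\qquad 1-\gamma\phi\ge1-\bar\gamma^2,\qquad |1+z\phi\beta|\ge1-\bar\rho/r.$$

Hence (3.1) defines a complex measure with $\|\nu^z-\hat F\|\le C|z|$. Its interval masses are rational in $z$ and have no poles in the disc.

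Since $\psi^z(\bar a)=0$, (A.2) identifies the profile as $\psi^z$. Since $\psi^0=\phi$ and $\psi^1=\gamma$, it also gives $\nu^0=\hat F$ and $\nu^1=\delta_\theta$.

Finally, the Möbius map $w\mapsto(\phi+w)/(1+\phi w)$ has modulus at most $(\phi+|w|)/(1+\phi|w|)$ on the unit disc. Thus

$$|\psi^z|\le\frac{\bar\gamma+\bar\rho/r}{1+\bar\gamma\bar\rho/r}<1.\qquad∎$$

*Proof of the bias bound in Theorem 4.1.* Condition on $X=x$. The bias is $\mathcal L(q)-\mathcal L(\hat q)$, where

$$\mathcal L(q)=\sum_j\theta_j\big\{\mathbb E[W_jq_j(A)]-q_j(\theta)\big\}.$$

It suffices to show that $|\mathcal L(q)|\le Cr^k$ for every $q\in\mathcal Q$.

*Step 1: the smoothed path stays admissible.* Let $|z|\le1/r$ and $\mu=\nu^z-\hat F$. Since $s$ is $\alpha$-Lipschitz, $|(\Pi_\ell\mu-\mu)[t]|\le\alpha h_\ell\|\mu\|$. Therefore

$$|\tilde\nu^z[t]-\nu^z[t]|\le\alpha B\|\mu\|\Big\{\frac1M+2\sum_{\ell\ge1}(rM)^{-\ell}\Big\}\le c_1$$

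for large $M$. We take $M\ge2/r$, so that $h_k\le Br^k$.

We also have $\tilde\nu^z(I)=1$ and $\|\tilde\nu^z\|\le Cr^{-k}$. Put $\bar\nu^z=w^zF=(f/\hat f)\tilde\nu^z$. For a small enough constant in the hypothesis on $\eta$,

$$\|\bar\nu^z-\tilde\nu^z\|\le C\eta r^{-k}\le\frac{c_1}{2d}.$$

So the measures $\bar\nu_l^z$ and $\pi_j=\omega_jF_j$ satisfy the hypotheses of Theorem 3.1 with $\varepsilon=2c_1$.

*Step 2: truncation.* Define

$$G(z)=\sum_j\theta_j\int q_j\,d\pi_j\prod_{l\ne j}d\bar\nu_l^z.$$

This function is holomorphic and bounded by $C$ on $|z|\le1/r$. Independence of the prices gives $\sum_j\theta_j\mathbb E[W_jq_j(A)]=\mathsf S_kG$. Cauchy's estimates give $|\mathsf S_kG-G(1)|\le Cr^k$.

*Step 3: smoothing of the competing prices.* We have $\tilde\nu^1=\hat F+\Pi_k(\delta_\theta-\hat F)$. Hence the mass of $\bar\nu^1-\delta_\theta$ has modulus at most $3\eta\le Cr^k/d$. Its profile has modulus at most $2\alpha h_k+3\eta\le Cr^k$.

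Define the polynomial $G_1(\zeta)$ as $G$, with $\delta_{\theta_l}+\zeta(\bar\nu_l^1-\delta_{\theta_l})$ in place of $\bar\nu_l^z$. Theorem 3.1, with $\varepsilon=(1-\bar\gamma)/2$, bounds $G_1$ by $C$ on a disc $|\zeta|\le c_2r^{-k}$. If $c_2r^{-k}\ge1$, the Schwarz lemma gives

$$|G(1)-G_1(0)|=|G_1(1)-G_1(0)|\le Cr^k.$$

Otherwise the same bound holds because $G(1)$ and $G_1(0)$ are bounded.

*Step 4: smoothing of the own price.* We can write $q_j(a)=\mathbb E\,s(a_j+Z_j-T_j)$, where $Z_j$ is the best surplus among the other options, including the outside option. Moving $a_j$ by at most $h_k$ therefore multiplies $q_j$ by a factor in $[e^{-\alpha h_k},e^{\alpha h_k}]$. Since $\sum_jq_j\le1$,

$$|G_1(0)-m(\theta)|\le\bar a\{(1+\eta)e^{\alpha h_k}-1\}\le Cr^k.$$

Steps 2–4 prove the claim. ∎

#### A.2.3 Analysis of variance

*Proof of the variance bound in Theorem 4.1.* Condition on $X=x$. The density of $\Pi_\ell\mu$ has modulus at most $\|\mu\|/h_\ell$. By Lemma A.1 and (3.2), there is a constant $z_0\in(0,1/(2M)]$ such that

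$$|w_l^z-1|\le C|z|\le\tfrac12\qquad\text{for }|z|\le z_0.$$

Since $\int(w_l^z-1)\,d\hat F_l=0$, we get $\mathbb E|w_l^z|^2\le1+\eta+C|z|^2$. By independence and $d\eta\le c$,

$$\mathbb E\prod_l|w_l^z|^2\le Ce^{Cd|z|^2}.$$

For each $j$, $\prod_{l\ne j}|w_l^z|\le2\prod_l|w_l^z|$ and $\omega_j\le1/(c_0h_k)$. Cauchy's formula on the circle $|z|=\zeta\le z_0$ and Jensen's inequality now give

$$\mathbb E\max_jW_j^2\le Ch_k^{-2}(k+1)^2\zeta^{-2k}e^{Cd\zeta^2}.$$

With $\zeta^2=z_0^2k/(k+d)$, this is at most $\{C(1+d/k)\}^k$. The contribution of each observation to the average (3.3) has modulus at most $\bar a(1+2\max_j|W_j|)$. ∎

#### A.2.4 Rates for any number of products

*Proof of the upper bounds in Theorems 4.2 and 4.3.* Use $\hat f_j=f_j$ and $k=\lfloor bk_\star\rfloor$ with $b\in(0,1)$. If $k=0$, then $k_\star$ is bounded and the trivial bound $\bar a$ suffices. Otherwise, since $k\log\{C(1+d/k)\}$ increases with $k$,

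$$k\log\{C(1+d/k)\}\le b\log n\,\Big[1+\frac{\log\{C(1+L_n/b)\}}{L_n}\Big].\tag{A.3}$$

Because $L_n\ge\log2$, a small constant $b$ makes the right side at most $\frac12\log n$. Taking $\bar\rho=\bar\gamma$ gives RMSE at most $Cr^k+n^{-1/4}\le Ce^{-ck_\star}$.

In regime (4.1), $L_n\to\infty$, so the right side of (A.3) is $(b+o(1))\log n$. The variance is then polynomially small for every $b<1$, whereas $r^k=n^{-o(1)}$. Take $\bar\rho=\rho$, and let $b\uparrow1$ and $r\downarrow\rho$. ∎

*Proof of the lower bound in Theorem 4.2.* Let $C_1$ be a large constant.

Suppose first that $d<C_1\log n$. Then $k_\star\ge c\log n$. Mix a type that never buys with a logit type that considers only product 1, giving the latter weight $1/2$ or $1/2+1/(4\sqrt n)$. Le Cam's bound gives $\mathcal R_n\ge cn^{-1/2}\ge ce^{-Ck_\star}$.

Now suppose that $d\ge C_1\log n$. Choose an odd $k\in[2k_\star+2,2k_\star+4]$, and form $k$ blocks of $N=\lfloor d/k\rfloor$ products. Since $k\le C\log n$, a large $C_1$ ensures $2N\ge d/k\ge e^{L_n/2}$. Hence $(2N)^{k-1}\ge n$.

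Write $y(a)=e^{-\alpha a}$. A logit type with consideration set $S$ and outside weight $o$ buys $j\in S$ with probability

$$\frac{y(a_j)}{o+\sum_{l\in S}y(a_l)}=y(a_j)\int_0^\infty e^{-\lambda o}\prod_{l\in S}e^{-\lambda y(a_l)}\,d\lambda.$$

Start from $S=\emptyset$ and $o=1$, and toss a fair coin for each block. On heads, add a uniformly chosen product of that block to $S$. On tails, add $y(A')$ to $o$, for a fresh draw $A'\sim F$. Let $\mu_+$ and $\mu_-$ be the laws of the type given an even and an odd number of tails, respectively.

For $j$ in block $i$, the two demands differ by

$$\Delta_j(a)=\frac{2^{1-k}}{N}\,y(a_j)\int_0^\infty e^{-\lambda\{1+y(a_j)\}}\prod_{i'\ne i}D_{i'}(\lambda)\,d\lambda,$$

where

$$D_i(\lambda)=\frac1N\sum_{l\in\text{block }i}e^{-\lambda y(a_l)}-\mathbb Ee^{-\lambda y(A')}.$$

Under logging, the $D_i(\lambda)$ are independent with second moments at most $1/N$. Minkowski's inequality gives $\mathbb E\Delta_j(A)^2\le4^{1-k}N^{-k-1}$.

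Mix each of $\mu_\pm$ equally with the type $S=\{1,\dots,d\}$, $o=d$. Every product then has probability at least $c/d$, and the outside option has probability at least $1/4$. Using $d\le2kN$, the KL divergence per observation is at most

$$Cd\sum_j\mathbb E\Delta_j^2\le Ck^24^{-k}N^{1-k}\le C(2N)^{1-k}\le C/n.$$

At the target, every $D_i$ equals $D(\lambda)=e^{-\lambda y(\vartheta)}-\mathbb Ee^{-\lambda y(A')}$. This continuous function is not identically zero, because $F\ne\delta_\vartheta$. Since $k-1$ is even, the two values differ by

$$\vartheta\,y(\vartheta)\,k2^{-k}\int_0^\infty e^{-\lambda\{1+y(\vartheta)\}}D(\lambda)^{k-1}\,d\lambda\ge c^k.$$

Le Cam's bound proves the lower bound. Finally, $k_\star\to\infty$ if and only if $\log d=o(\log n)$. ∎

#### A.2.5 Tools for the exact lower bounds

Fix a smooth probability density $\chi$ with $\chi'\in L^1$. Let $H$ be the distribution function of a draw from $\chi$ plus an independent exponential shock. Then $0\le H'\le\alpha$.

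We evaluate a polynomial $\mathcal P(y_1,\dots,y_d)$ at a price vector by setting $y_j=H(a_j)$. Write $\partial_j=\partial/\partial y_j$ and

$$\mathcal D\mathcal P=\sum_ja_jH'(a_j)\,\partial_j\mathcal P.$$

The operator $\mathcal D$ obeys the product rule. The next lemma turns polynomials into consumer populations.

**Lemma A.2.** *Let $\mathcal P=\sum_Sc_S\prod_{j\in S}y_j$ be real and nonconstant, with $\|\mathcal P\|_1\le1$. Let $\mu_{\rm b}$ be a law of $T$, with revenue $m_{\rm b}$, under which each product appearing in $\mathcal P$ is bought with probability at least $c/d$ at all prices. Let $\epsilon\in(0,1]$ satisfy $\epsilon\|\chi'\|_{L^1}\deg\mathcal P\le1/4$. Then there are laws $\mu^\tau$ of $T$, for $\tau\in\{-1,0,1\}$, with the following properties.*

*(a) Their revenues satisfy $m^\tau=m^0+\tau\epsilon\,\mathcal D\mathcal P$ and $0\le m^0-m_{\rm b}/2\le\bar a\epsilon\|\chi'\|_{L^1}\deg\mathcal P$.*

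*(b) The law $\mu^0$ depends on $\mathcal P$ only through the numbers $|c_S|$. It is invariant under every permutation of products that preserves these numbers and $\mu_{\rm b}$.*

*(c) At any prices, the KL divergence between the choice distributions of any two of these laws is at most $Cd\sum_j(\partial_j\mathcal P)^2$.*

*Proof.* For nonempty $S$, let the $T_j$ with $j\in S$ be independent with density $\chi(\cdot+\zeta)$, and set the other coordinates to $-\infty$. Demand for $j\in S$ is

$$\int_\zeta^\infty H'(a_j+u)\prod_{l\in S\setminus\{j\}}H(a_l+u)\,du.$$

This law is differentiable in total variation at $\zeta=0$. Its derivative $\mu_S$ has mass zero and norm at most $|S|\,\|\chi'\|_{L^1}$. Differentiating the display shows that $\mu_S$ generates the signed demand $-H'(a_j)\prod_{l\in S\setminus\{j\}}H(a_l)$. Put $\mu_\emptyset=0$ and

$$\mu^\tau=\tfrac12\mu_{\rm b}+\epsilon\sum_S\big(|c_S|\,|\mu_S|-\tau c_S\,\mu_S\big)+p_0\,\delta_{(-\infty,\dots,-\infty)},$$

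where $p_0\ge1/4$ makes the total mass one. Each term is a positive measure, and (a) and (b) follow.

Under each law, the affected products have probability at least $c/(2d)$ and the outside option has probability at least $1/4$. The probability of product $j$ changes by at most $2\alpha|\partial_j\mathcal P|$. Bounding the $\chi^2$ divergence, with the Cauchy–Schwarz inequality for the outside option, proves (c). ∎

We apply the lemma to products of $K$ polynomials in disjoint blocks of variables. Fix an integer $\kappa\ge1$ and a number $\delta>0$, and take

$$K=\lceil(1+\delta)k_\star/\kappa\rceil,\qquad N\asymp d/K.\tag{A.4}$$

Suppose $\mathcal P=Q_1\cdots Q_K$, the randomness in different blocks is independent, and

$$\mathbb EQ_i^2\le CN^{-\kappa},\qquad \mathbb E(\partial_jQ_i)^2\le CN^{-\kappa}\qquad\text{for all }i,j.\tag{A.5}$$

In regime (4.1) we have $K=o(\log n)$, so $CN^{-\kappa}\le e^{-\kappa L_n}$ for large $n$. Therefore

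$$d\sum_j\mathbb E(\partial_j\mathcal P)^2\le d^2n^{-1-\delta}=o(1/n).\tag{A.6}$$

Finally, for a number $\phi\in(0,1)$ and an integer $D\ge1$, define

$$p_{\phi,D}(y)=\frac{y-\phi}{1-\phi y}\cdot\frac{1-(\phi y)^D}{1+\phi^D}.\tag{A.7}$$

This is a real polynomial of degree $D$. It vanishes at $\phi$ and has modulus at most one on the unit disc. As $D\to\infty$, it converges on $[0,1]$, together with its derivative, to $(y-\phi)/(1-\phi y)$.

#### A.2.6 The exact exponent

*Proof of the lower bound in Theorem 4.3.* Fix $0<r<\rho$ and $\delta>0$. It suffices to show that every subsequence has a further subsequence along which $\mathcal R_n\ge cr^{(1+\delta)k_\star}$.

*Step 1: a common logging–target pair.* Draw $j$ uniformly and $X$ from its law. The pair $(F_j(\cdot\mid X),\theta_j(X))$ is a random element of a compact metric space, so its law converges along a subsequence. By hypothesis, the limit gives positive mass to the closed set $\{\rho(F,\vartheta)\ge(r+\rho)/2\}$. Choose a support point $(F_\circ,\vartheta_\circ)$ in that set.

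Every neighborhood $\mathcal N$ of this point then has the following property. For large $n$, on a set of covariates of probability at least $c$, at least $cd$ products have their pair in $\mathcal N$.

*Step 2: a polynomial with a high-order zero.* Let $\chi$ be a narrow Gaussian density centered at a maximizer in (2.2) for $(F_\circ,\vartheta_\circ)$. Put $\phi=\int H\,dF_\circ$ and $\gamma=H(\vartheta_\circ)$. These are the $\chi$-averages of the two profiles. Hence $|\gamma-\phi|/(1-\gamma\phi)>r$. Also $H'>0$ everywhere.

Choose $D$ so that $p=p_{\phi,D}$ satisfies $|p(\gamma)|>r$ and $p'(\gamma)>0$. Set

$$P=\frac{p^\kappa}{2\sqrt{\kappa D+1}}.$$

Parseval's identity on the unit circle and the Cauchy–Schwarz inequality give $\|P\|_1\le1/2$. Fix $\kappa$ so large that $|P(\gamma)|>r^\kappa$. Note that $P'(\gamma)\ne0$. Write

$$P(y)=\sum_tc_ty^t=\sum_{t\ge\kappa}c_t'(y-\phi)^t.$$

*Step 3: blocks.* For each $x$ in the set from Step 1, group the first $KN$ qualifying products into $K$ blocks of size $N$, as in (A.4). Put $\phi_j=\int H\,dF_j(\cdot\mid x)$. For $N$ variables, let $\mathsf e_t$ be the average of the products of $t$ distinct ones. On each block define

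$$Q=\sum_tc_t\,\mathsf e_t\big((y_j-\phi_j+\phi)_j\big)=\sum_{t\ge\kappa}c_t'\,\mathsf e_t\big((y_j-\phi_j)_j\big).$$

The equality follows from $\mathsf e_t(u+\phi\mathbf 1)=\sum_i\binom ti\phi^{t-i}\mathsf e_i(u)$.

Given $X=x$, the variables $H(A_j)-\phi_j$ are independent, centered and bounded by one. So $\mathsf e_t$ has second moment at most $\binom Nt^{-1}$ at these arguments. Moreover, $\partial_j\mathsf e_t$ is $t/N$ times $\mathsf e_{t-1}$ of the other variables. This proves (A.5).

Take $\mathcal N$ small. Then $\|Q\|_1\le\frac12(1+\max_j|\phi_j-\phi|)^{\kappa D}\le1$. At the target prices, $Q$ is as close as we wish to $P(\gamma)$, and $\mathcal DQ$ is as close as we wish to $\vartheta_\circ H'(\vartheta_\circ)P'(\gamma)\ne0$. Both approximations are uniform in $N$ and $x$.

Let $\mathcal P=Q_1\cdots Q_K$. At the target, all $K$ terms of $\mathcal D\mathcal P$ have one sign, which does not depend on $x$. Consequently $|\mathcal D\mathcal P|\ge cKr^{\kappa K}$ there.

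*Step 4: testing.* Apply Lemma A.2 with $\epsilon=c/K$. For $\mu_{\rm b}$, choose one product uniformly, give it $T_j=\bar a$, and set the other coordinates to $-\infty$. Use $\mu^{1}$ and $\mu^{-1}$ on the covariate set from Step 1. Outside that set, let customers never buy.

By (A.6), the two laws of the sample have KL divergence $o(1)$. Their values differ by at least $cr^{\kappa K}\ge c'r^{(1+\delta)k_\star}$. Le Cam's bound completes the proof. ∎

#### A.2.7 Few products

*Proof of Proposition 4.4.* Let $\delta$ be the distance from the targets to the endpoints. Fix $j$ and $x$. For $u\in[0,\delta/2]^d$, set $a_j=\theta_j+u_j$ and $a_l=\theta_l+u_j+u_l$ for $l\ne j$. This change of variables has unit Jacobian, and

$$q_j=\mathbb P\big\{U_j-\theta_j>u_j,\ \ (U_l-\theta_l)-(U_j-\theta_j)<u_l\text{ for all }l\ne j\ \big|\ X=x\big\}.$$

Condition on $T$ and then on $\xi_j$. Because the shock densities are at most $\alpha$, a mixed difference of $q_j$ in a set $S$ of the $u$-coordinates, with increments $b_l$, has modulus at most $\prod_{l\in S}\alpha|b_l|$.

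Let $K_\ell$ be the uniform density on $[0,2^{-\ell-1}\delta]$, with $K_{-1}=0$. For a multi-index $\boldsymbol\ell$, put $\Delta_{\boldsymbol\ell}=\bigotimes_l(K_{\ell_l}-K_{\ell_l-1})$. Then

$$\Big|\int q_j\Delta_{\boldsymbol\ell}\Big|\le C^d2^{-|\boldsymbol\ell|},\qquad \|\Delta_{\boldsymbol\ell}\|_{L^2}\le C^d2^{|\boldsymbol\ell|/2},\qquad \sum_{\boldsymbol\ell}\int q_j\Delta_{\boldsymbol\ell}=q_j(\theta).$$

Weight $\theta_j\mathbf 1(J=j)$ by $\sum_{|\boldsymbol\ell|\le L}\Delta_{\boldsymbol\ell}/\prod_lf_l$, sum over $j$, and average over the sample. For each $\epsilon\in(0,1)$ we have $\sum_{\boldsymbol\ell}2^{-\epsilon|\boldsymbol\ell|}\le C_\epsilon^d$. The RMSE is therefore at most

$$C_\epsilon^d\big\{2^{-(1-\epsilon)L}+n^{-1/2}2^{(1/2+\epsilon)L}\big\}.$$

Take $2^L\asymp n^{1/3}$. Since $C_\epsilon^d=n^{o(1)}$ and $\epsilon$ is arbitrary, the upper bound follows.

For the lower bound, let customers consider only product 1. Compare $e^{\alpha(T_1-\theta_1(X))}=1$ with $e^{\alpha(T_1-\theta_1(X))}=1\pm h$, the two signs being equally likely. The two demand curves agree outside an interval of length $Ch$. They differ by at most $Ch$ inside it, and by exactly $h/2$ at the target.

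Mix in fixed shares of customers who always buy and who never buy. The KL divergence per observation is then at most $Ch^3$. Take $h\asymp n^{-1/3}$ and apply Le Cam's bound. ∎

### A.3 Expected Regret in Policy Learning

#### A.3.1 Upper bounds

*Proof of Theorem 5.1.* If there are more groups than observations, the bound is trivial. Otherwise, by Chebyshev's inequality, each group estimate is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median is within that range except with probability $1/(n|\Theta|)$.

A union bound makes this hold for all policies except with probability $1/n$. On that event, regret is at most twice the largest estimation error, which Theorem 4.1 bounds. On its complement, regret is at most $\bar a$. ∎

*Proof of the upper bounds in Theorem 5.2.* The definition of $\rho_*$ gives $\bar\gamma=2\rho_*/(1+\rho_*^2)$. Put $\pi=\rho_*/\bar\gamma$ and $g_t=\delta_{\bar a}[t]\le\bar\gamma$. Under $F_*$ we have $\phi(t)=\pi g_t$, and every target has $\gamma(t)\in[0,g_t]$. Hence

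$$-\rho_*\le-\pi g_t\le\beta(t)\le\frac{(1-\pi)g_t}{1-\pi g_t^2}\le\frac{\bar\gamma-\rho_*}{1-\bar\gamma\rho_*}=\rho_*.$$

By continuity, for every $\bar\rho>\rho_*$ there is a law $F$, with density bounded below, such that $\sup_\vartheta\rho(F,\vartheta)\le\bar\rho$. Draw all prices independently from $F$.

Changing one price by $h$ changes the choice with probability at most $\alpha h$. Thus

$$|m(a)-m(a')|\le(1+\alpha\bar a)\sum_j|a_j-a_j'|.\tag{A.8}$$

A grid $\Theta$ of mesh $1/(dn)$ therefore loses at most $C/n$, and $\log|\Theta|=n^{o(1)}$. Apply Theorem 5.1 with $k=\lfloor bk_\star\rfloor$ and $b<1$. By (A.3), the second term is polynomially small, so regret is $O(r^k)$. Let $b\uparrow1$ and $\bar\rho,r\downarrow\rho_*$. ∎

#### A.3.2 Lower bounds

**Lemma A.3.** *If $\alpha\underline a\ge2$, there is an exchangeable law $\mu_{\rm pair}$ of $(T_1,T_2)$ whose revenue on $I^2$ is maximized exactly at $(\underline a,\bar a)$ and $(\bar a,\underline a)$. Under this law, both purchase probabilities are bounded away from zero.*

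*Proof.* A customer who considers one product yields revenue $ae^{-\alpha(a-\underline a)}$ if $T=\underline a$, and revenue $a$ if $T=\bar a$. The first function is decreasing and strictly convex on $I$. Hence there is $\lambda_0>0$ for which

$$R_\lambda(a)=ae^{-\alpha(a-\underline a)}+\lambda a$$

has equal endpoint values at $\lambda=\lambda_0$. By strict convexity,

$$R_{\lambda_0}(a)\le R_{\lambda_0}(\underline a)-c\operatorname{dist}(a,\{\underline a,\bar a\}).\tag{A.9}$$

Let $R^{(2)}$ be the revenue of the two-product type $T=(\underline a,\underline a)$, and put $u=e^{-\alpha B}$. Its values at the low, mixed and high corners are $\underline a$, $\underline a+Bu/2$ and $\bar a(2u-u^2)$. Twice the mixed value minus the other two equals

$$(1-u)\{\underline a(1-u)-Bu\}.$$

This is positive, because $\underline a(e^{\alpha B}-1)>B$.

For small $\epsilon>0$, consider $R_\lambda(a_1)+R_\lambda(a_2)+\epsilon R^{(2)}(a_1,a_2)$. Choose $\lambda=\lambda_0+O(\epsilon)$ so that the low and high corners have equal values. The mixed corners are then strictly better than both. By (A.8), the perturbation of $R_{\lambda_0}(a_1)+R_{\lambda_0}(a_2)$ has Lipschitz constant $O(\epsilon)$. So (A.9) forces every maximizer to be a corner. Normalizing the weights of the five types gives $\mu_{\rm pair}$. ∎

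*Proof of the lower bounds in Theorem 5.2.* Let $\chi$ be supported in a short interval just to the right of $\underline a$. Then $H(\underline a)=H'(\underline a)=0$ and $H'(\bar a)>0$. The number $g=H(\bar a)$ can be made arbitrarily close to $\bar\gamma$.

Form $K$ blocks of $N$ *pairs* of products, as in (A.4). Label the members of pair $l$ by $(l,+)$ and $(l,-)$. For signs $\sigma=(\sigma_l)$, the *$\sigma$-vertex* charges $\bar a$ for $(l,\sigma_l)$ and $\underline a$ for $(l,-\sigma_l)$. Within a block, put

$$Y_\pm=\frac1N\sum_ly_{l,\pm\sigma_l}.$$

*Step 1: the block polynomial.* Let $P(y,y')$ be a fixed real polynomial, divisible by $(y-y')^\kappa$, such that

$$\|P\|_1\le1,\qquad P(g,0)>r^\kappa,\qquad \partial_yP(g,0)>0.\tag{A.10}$$

We specify $P$ and $r$ in Steps 3 and 4. Expand $P(Y_+,Y_-)$ and delete every monomial in which some pair occurs more than once. The result $Q$ is multi-affine, with $\|Q\|_1\le1$. The deleted part has norm $O(1/N)$.

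Write $Y_\pm=u\pm v$, where

$$u=\frac1{2N}\sum_l(y_{l,+}+y_{l,-}),\qquad v=\frac1{2N}\sum_l\sigma_l(y_{l,+}-y_{l,-}).$$

Every term of $P(u+v,u-v)$ has degree at least $\kappa$ in $v$. After the deletion, $Q$ is therefore a combination of characters $\prod_{l\in S}\sigma_l$ with $\kappa\le|S|\le\deg P$. Their coefficients are $O(N^{-|S|})$, uniformly over $y\in[0,1]^{2N}$. For uniformly random signs, this gives $\mathbb E_\sigma Q^2\le CN^{-\kappa}$.

The same bound holds for $\partial_jQ=Q|_{y_j=1}-Q|_{y_j=0}$. Thus $\mathcal P_\sigma=Q_1\cdots Q_K$ satisfies (A.5) and (A.6) *at every fixed price vector*, with the expectation taken over $\sigma$.

Suppose that in every block the average distance of the prices from the $\sigma$-vertex is below a small constant. Then $(Y_+,Y_-)$ is close to $(g,0)$, and $(\mathcal DY_+,\mathcal DY_-)$ is close to $(\bar aH'(\bar a),0)$. For large $n$, (A.10) gives

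$$Q_i\ge r^\kappa,\qquad \mathcal DQ_i\ge c,\qquad \mathcal D\mathcal P_\sigma\ge cr^{\kappa K}.\tag{A.11}$$

*Step 2: locating the optimum.* In both constructions below, $\mu_{\rm b}$ chooses a block uniformly and then a pair uniformly within that block. It assigns that pair a prescribed two-product law and sets all other coordinates to $-\infty$. We apply Lemma A.2 with $\epsilon=\epsilon_0/K^2$.

By Lemma A.2(a), any maximizer of $m^0$ is within $C\epsilon_0/K$ of optimal for $m_{\rm b}$. So in *each* block the average loss of two-product revenue is at most $C\epsilon_0$. By compactness of $I^2$, the average distance of the pairs from their sets of optimal corners tends to zero with $\epsilon_0$, uniformly over blocks and in $n$. We fix $\epsilon_0$ small enough for the closeness required in Step 1.

*Step 3: static experiments.* Fix $0<r<\rho_*$. Let $\phi\in(0,1)$ solve $g=2\phi/(1+\phi^2)$, and choose $\chi$ so that $\phi>r$. The map $y\mapsto(y-\phi)/(1-\phi y)$ sends $0$ to $-\phi$ and $g$ to $\phi$. With $p=p_{\phi,D}$ from (A.7), set

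$$P(y,y')=\frac1{\kappa D+1}\Big\{\frac{p(y)-p(y')}2\Big\}^\kappa.$$

Parseval's identity on the torus and the Cauchy–Schwarz inequality give $\|P\|_1\le1$. Taking first $D$ and then $\kappa$ large gives the rest of (A.10).

Give pair $l$ an equal mixture of two one-product types: one with $T_{l,\sigma_l}=\bar a$, and one with $T_{l,-\sigma_l}=\underline a$. The unique optimum for this pair is its corner of the $\sigma$-vertex. Add one more block, consisting of a single pair with law $\mu_{\rm pair}$ and polynomial $Q_0=(y_{0,+}-y_{0,-})/2$. Apply Lemma A.2 to $\mathcal P=Q_0\mathcal P_\sigma$.

Exchanging the two prices of the extra pair preserves $m^0$ and reverses the sign of $\mathcal D\mathcal P$. By Step 2, with $\epsilon_0$ reduced if necessary, some maximizer of $m^0$ satisfies (A.11) together with $Q_0\ge c$ and $\mathcal DQ_0>0$. At that point $\mathcal D\mathcal P\ge cr^{\kappa K}$. Using this maximizer and its exchange,

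$$\max m^{\pm1}\ge\max m^0+c\epsilon r^{\kappa K}.$$

Since $m^1+m^{-1}=2m^0$, the regrets of any price vector under $\mu^1$ and $\mu^{-1}$ sum to at least $2c\epsilon r^{\kappa K}$.

Now fix any static experiment. The factor $Q_0$ and its derivatives are bounded by one, so (A.6) also holds for $\mathcal P$. By Lemma A.2(c), the KL divergence between the two laws of the sample is $o(1)$ on average over $\sigma$. It is therefore $o(1)$ for some $\sigma$. For that $\sigma$, Pinsker's inequality shows that one of the two laws has expected regret at least $c\epsilon r^{\kappa K}$.

Since $\epsilon=e^{-o(k_\star)}$, letting $\delta\downarrow0$ in (A.4) and $r\uparrow\rho_*$ proves the static lower bound.

*Step 4: adaptive experiments.* Fix $0<r<\bar\gamma/2=\rho_*/(1+\rho_*^2)$, and choose $\chi$ so that $g/2>r$. Take $\kappa=1$ and $P=(y-y')/2$. Give every pair the law $\mu_{\rm pair}$, and apply Lemma A.2 to $\mathcal P_\sigma$.

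The absolute values of the coefficients of $\mathcal P_\sigma$ do not depend on $\sigma$, so neither does $\mu^0$. Moreover, $\mu^0$ is invariant under exchange within each pair. By Step 2, for every $\sigma$ some maximizer of $m^0$ is close to the $\sigma$-vertex. Let $\mu_\sigma$ be the law with $\tau=1$. By (A.11), the regret of any price vector $a$ under $\mu_\sigma$ is at least

$$\epsilon\big\{cr^K-|\mathcal D\mathcal P_\sigma(a)|\big\}.\tag{A.12}$$

Run any adaptive procedure under $\mu^0$, and draw $\sigma$ uniformly and independently. All posted prices and the selection $\hat a$ are then independent of $\sigma$. This has two consequences.

- By the chain rule, Lemma A.2(c) and (A.6), the KL divergence from the law of the history under $\mu^0$ to its law under $\mu_\sigma$ is $o(1)$ on average over $\sigma$.
- By the Cauchy–Schwarz inequality and (A.6), $\mathbb E\{\mathcal D\mathcal P_\sigma(\hat a)\}^2=o(1/n)=o(r^{2K})$.

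By Markov's and Pinsker's inequalities, $|\mathcal D\mathcal P_\sigma(\hat a)|\le cr^K/2$ with probability tending to one when the data come from $\mu_\sigma$ and $\sigma$ is uniform. By (A.12), expected regret is at least $c\epsilon r^K/4$ for some $\sigma$. Letting $\delta\downarrow0$ and $r\uparrow\bar\gamma/2$ completes the proof. ∎

## References

A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

X. Chen and W. Y. Gao. Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673, 2025.

F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. In *NeurIPS*, 2024.

K. Colangelo and Y.-Y. Lee. Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036, 2020.

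G. Compiani. Market counterfactuals and the specification of multiproduct demand: A nonparametric approach. *Quantitative Economics*, 13:545–591, 2022.

M. Cortez-Rodriguez, M. Eichhorn, and C. L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 11, 2023.

J. T. Fox, K. Kim, S. P. Ryan, and P. Bajari. The random coefficients logit model is identified. *Journal of Econometrics*, 166:204–212, 2012.

A. Javanmard, H. Nazerzadeh, and S. Shao. Multi-product dynamic pricing in high-dimensions with heterogeneous price sensitivity. arXiv:1901.01030, 2019.

N. Kallus and A. Zhou. Policy evaluation and optimization with continuous treatments. arXiv:1802.06037, 2018.

E. H. Kennedy, Z. Ma, M. D. McHugh, and D. S. Small. Non-parametric methods for doubly robust estimation of continuous treatment effects. *Journal of the Royal Statistical Society, Series B*, 79:1229–1245, 2017.

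S. Loomba and D. Eckles. Off-policy causal estimation in networks. arXiv:2609.02756, 2026.

D. McFadden and K. Train. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 15:447–470, 2000.

H. Namkoong, I. Scheinfeld, Y. Xu, and S. Zheng. Triply robust estimation for continuous treatments: Curvature-aware debiasing beyond the $n^{-4/5}$ barrier. Manuscript.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4:240–243, 1963.

A. Swaminathan, A. Krishnamurthy, A. Agarwal, M. Dudík, J. Langford, D. Jose, and I. Zitouni. Off-policy evaluation for slate recommendation. In *NeurIPS*, 2017.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Zhang, Y. Han, H. Shan, J. Blanchet, and Z. Zhou. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008, 2026.
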